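# Central limit theorems for density estimators with rough test functions: a threshold for adaptation at order $d/4$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given an i.i.d. sample on the $d$-torus, consider a density estimator whose integral against each test function of Sobolev order $s$, $0<s<d/2$, is $\sqrt n$-consistent at each point of a bounded open set of positive continuous densities of Sobolev order $t$. No uniformity is assumed. We show that the best worst-case $L^2$-rate of such an estimator is $n^{-1/2+d/(4(s+t))}$, which is worse than the minimax rate. If $s>d/4$, a trigonometric series estimator with a data-driven cut-off attains this rate for all $t$ at once. If $s\le d/4$, every such estimator has, with high probability, an error of at least this order on a dense open subset of the model, and hence at some trigonometric polynomials. In particular, an estimator can be $\sqrt n$-consistent for all Lipschitz functions at all positive continuous densities, and consistent in total variation at the infinitely differentiable ones, if and only if $d\le3$.

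*Keywords and phrases:* density estimation, plug-in property, adaptation, lower bound, trigonometric series estimator.

*AMS subject classifications:* Primary 62G07; secondary 60F17, 62C20.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a law $\mathbb P$ with density $p$, and let $\mathbb P_n$ be their empirical measure. One would like a density estimator $\tilde p_n$ to be close to $p$ in a strong norm, and also to estimate integrals as well as $\mathbb P_n$ does, so that

$$\sqrt n\int f(\tilde p_n-p)\,d\lambda \tag{1}$$

is asymptotically normal for many test functions $f$. Bickel and Ritov [2] call this combination the plug-in property. Nickl [11] proved it on the circle for the trigonometric series estimator and the sieved maximum likelihood estimator. Both attain the rate $n^{-t/(2t+1)}$ at densities of Sobolev order $t$ (the latter for $t>1/2$ and internal points of its model), and (1) converges in law uniformly over Sobolev balls of order $s>1/2$. Related theorems are in Nickl [10], Giné and Nickl [7] and Gach and Pötscher [5]. Giné and Nickl [8] combined a limit theorem for the distribution function with adaptation to unknown smoothness.

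Sobolev balls of order $s\le1/2$ are not Donsker classes under a positive continuous density. This does not settle whether the condition $s>1/2$ is needed, since $\mathbb P_n$ still satisfies the central limit theorem for each of their elements, and one may ask the same of $\tilde p_n$. The closest negative result known to us is that of Bickel and Ritov [2], who showed that a minimax estimator cannot be plugged into all bounded functions. Trade-offs between other pairs of risks were obtained by Cai, Low and Zhao [3] and by Derumigny and Schmidt-Hieber [4]. These results do not say what test functions of a given smoothness cost, nor at which densities the cost is incurred.

We answer both questions on the torus of dimension $d$, where the Donsker threshold is $d/2$. Our lower bounds hold for arbitrary estimators. They assume only that (1) is stochastically bounded for each fixed $f$ of order $s$ and each fixed $p$ in an open set of positive continuous densities of order $t$. For $0<s<d/2$ the best worst-case $L^2$-rate is then

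$$n^{-\frac12+\frac{d}{4(s+t)}}. \tag{2}$$

So no rate-optimal estimator extends the results of [11] to any $s<1/2$, even for one test function at a time.

The main finding is a second threshold, at $s=d/4$. For $d/4<s\le d/2$, a single estimator satisfies the central limit theorem at every square-integrable density and attains (2) for every $t$. At infinitely differentiable densities its rate is nearly parametric. For $s\le d/4$, every estimator has an error of at least the order (2) on a dense open subset of the model. This subset contains trigonometric polynomials, so smoothness of the true density no longer guarantees a better rate. If moreover $s+t<d/2$, the estimator is inconsistent in total variation at these densities. Unlike the familiar threshold $1/4$ for quadratic functionals (Bickel and Ritov [1]), this one concerns the test functions and does not depend on $t$.

The threshold comes from testing. Mixtures of randomly signed bumps are the classical tool there (Ingster and Suslina [9]), and at $s=d/4$ we mix over several scales as in Spokoiny [12]. Testing rates in negative-order norms were studied by Tang and Yang [14]. A reduction to testing, however, only shows that the error is as large as an undetectable perturbation, and (2) exceeds this by a power of $n$. The additional step is Lemma 2 below, which shows that the estimator must be correlated with the sampling noise at fine scales.

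## 2. Notations and Definitions

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Haar probability measure $\lambda$ and $L^q(\lambda)$-norms $\|\cdot\|_q$. Put $e_k(x)=e^{ik\cdot x}$ and $\langle k\rangle=(1+|k|^2)^{1/2}$ for $k\in\mathbb Z^d$. For a function or measure $h$ with Fourier coefficients $Fh(k)$, and for $u\in\mathbb R$ and $H\ge1$, set

$$\|h\|_{u,2}^2=\sum_k\langle k\rangle^{2u}|Fh(k)|^2,\qquad S_Hh=\sum_{|k|\le H}Fh(k)e_k,\qquad T_Hh=h-S_Hh .$$

For $u\ge0$, $\mathcal W_2^u$ is the space of real square-integrable functions with $\|h\|_{u,2}<\infty$. Hölder's inequality gives, for $a\le b\le c$ with $a<c$,

$$\|h\|_{b,2}\le\|h\|_{a,2}^{(c-b)/(c-a)}\,\|h\|_{c,2}^{(b-a)/(c-a)}. \tag{3}$$

Let $\mathsf C^s$ be the Hölder space of order $s$, which for integer $s\ge0$ means the $s$ times continuously differentiable functions. The lower bounds use test functions from the Banach space $\mathsf F^s=\mathsf C^s\cap\mathcal W_2^s$, normed by the sum of the two norms. They therefore apply to both Hölder and Sobolev classes.

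Let $\mathcal D^t$ be the set of strictly positive continuous probability densities in $\mathcal W_2^t$, with the topology of the norm $\|\cdot\|_{(t)}=\|\cdot\|_\infty+\|\cdot\|_{t,2}$. It is an open subset of a complete metric space. Fejér means show that trigonometric polynomials are dense in it. The set $\mathcal D^0$ consists of all positive continuous densities. For $d=1$ and $t>1/2$, the internal points of the model $\mathcal P(t,\zeta,D)$ of [11] form an open subset of $\mathcal D^t$.

An *estimator* is a sequence of Borel maps $\tilde p_n:(\mathbb T^d)^n\to L^1(\lambda)$. Its values need not be densities. We write $\Pr_p$ for the law of the sample under $p$, and $\mu f=\int f\,d\mu$. The estimator is *efficient for $f$ at $p$* if $\mathbb Pf^2<\infty$ and

$$\int f\tilde p_n\,d\lambda-\mathbb P_nf=o_{\mathbb P}(n^{-1/2}).$$

In that case (1) converges in law to $N(0,\mathbb Pf^2-(\mathbb Pf)^2)$.

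Throughout, $s,t\ge0$ and $s+t>0$. For $0<\gamma\le1/2$ define

$$H_n=n^{\gamma/(s+t)},\qquad r_{n,2}=\sqrt{H_n^d/n},\qquad r_{n,1}=\begin{cases}r_{n,2}/\sqrt{\log n}&\text{if } s+t>\gamma d,\\ 1/\log n&\text{if } s+t=\gamma d,\\ 1&\text{if } s+t<\gamma d.\end{cases} \tag{4}$$

Unless we say otherwise, $\gamma=1/2$. Then $r_{n,2}$ is the rate (2), and for $s=d/2$ it is the minimax rate $n^{-t/(2t+d)}$. A *dyadic* number is an element of $\{1,2,4,\dots\}$.

## 3. Main Results

### 3.1. Trigonometric Series Estimators

We begin with known $t$. The following calculation is a routine variant of Proposition 1 and Theorem 1 in [11].

**Proposition 1.** *Let $s\le d/2$ and let $p\in\mathcal W_2^t$ be a bounded density. Then $S_{H_n}\mathbb P_n$ is efficient at $p$ for every $f\in\mathcal W_2^s$, and*

$$\mathbb E\|S_{H_n}\mathbb P_n-p\|_2^2\le(3^d+\|p\|_{t,2}^2)\,r_{n,2}^2 .$$

*Proof.* Each empirical Fourier coefficient has variance at most $1/n$, so

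$$\mathbb E\|S_H(\mathbb P_n-\mathbb P)\|_2^2\le(3H)^d/n. \tag{5}$$

Also $\|T_{H_n}p\|_2^2\le H_n^{-2t}\|p\|_{t,2}^2$ and $H_n^{-2t}=H_n^{2s}/n\le r_{n,2}^2$. This gives the risk bound. Next,

$$\mathbb P_nf-\int fS_H\mathbb P_n\,d\lambda=(\mathbb P_n-\mathbb P)T_Hf+\int T_Hf\,T_Hp\,d\lambda. \tag{6}$$

For $H=H_n$, the first term on the right has variance at most $\|p\|_\infty\|T_{H_n}f\|_2^2/n=o(1/n)$. The second is bounded by $\|T_{H_n}f\|_{s,2}H_n^{-s-t}\|p\|_{t,2}=o(n^{-1/2})$. □

For unknown $t$, identity (6) suggests cutting off the series once $B(H)=\|T_Hp\|_{-s,2}^2$ is of order $1/n$. The empirical version $\|T_H\mathbb P_n\|^2_{-s,2}$ has infinite mean when $s\le d/2$, so we remove its diagonal terms. The kernel

$$K_H=\sum_{|k|>H}\langle k\rangle^{-2s}e_k$$

is square-integrable exactly when $s>d/4$. In that case fix an even Borel version of it and put, for $n\ge2$,

$$U_n(H)=\binom n2^{-1}\sum_{i<j}K_H(X_i-X_j).$$

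Let $h_n$ be the smallest dyadic number not less than $\log n$, and define

$$\hat H=\min\{H\ge h_n\text{ dyadic}:U_n(H)\le1/n\},\qquad \hat p_n=S_{\hat H}\mathbb P_n, \tag{7}$$

with $\hat H=h_n$ if the set is empty. The statistic $U_n(H)$ is an off-diagonal form of the Sobolev statistics of Giné [6]. The rule (7) is a discrepancy principle, akin to the smoothed residual stopping rules that Stankewitz [13] studied in Gaussian inverse problems.

**Theorem 1.** *Let $d/4<s\le d/2$, and let $p$ be any square-integrable density. The estimator (7) has the following properties.*

1. *It is efficient at $p$ for every $f\in\mathcal W_2^s$.*
2. *For every $t\ge0$ and $D<\infty$, we have $\|\hat p_n-p\|_2=O_{\mathbb P}(r_{n,2})$ uniformly over the densities with $\|p\|_{t,2}\le D$.*
3. *If $\mathcal F$ is a non-empty set of continuous functions that is bounded in $\mathcal W_2^u$ for some $u>d/2$, then the process (1) for $\hat p_n$ converges in law in $\ell^\infty(\mathcal F)$ to the $\mathbb P$-Brownian bridge.*

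*Proof.* Let $\|p\|_2\le D$ and $w_H=\|K_H\|_2$, so that $w_H=O(H^{d/2-2s})$. Sums over $H$ run over dyadic $H\ge h_n$. Since $s>d/4$, we have $\sum_Hw_H^a\to0$ for every $a>0$.

If $Fh(k)=0$ for $|k|\le H$, the Hausdorff–Young and Hölder inequalities give $\|h\|_4^2\le\|Fh\|_{\ell^{4/3}}^2\le w_H\|h\|_{s,2}^2$. Hence

$$\mathbb Ph^2\le\|p\|_2\|h\|_4^2\le Dw_H\|h\|_{s,2}^2. \tag{8}$$

In particular, every $f\in\mathcal W_2^s$ satisfies $\|f\|_4<\infty$ and $\mathbb Pf^2<\infty$.

The density of $X_1-X_2$ is bounded by $D^2$ and has Fourier coefficients $|Fp(k)|^2$. Thus $\mathbb EU_n(H)=B(H)$ and $\mathbb EK_H(X_1-X_2)^2\le D^2w_H^2$. Since $\|K_H*p\|_{s,2}^2=B(H)$, Hoeffding's variance formula and (8) yield

$$\operatorname{Var}U_n(H)\le\frac{4Dw_HB(H)}n+\frac{4D^2w_H^2}{n^2}.$$

Let $\Omega_n$ be the event that $|U_n(H)-B(H)|\le\frac12\max(B(H),1/n)$ for all dyadic $H\ge h_n$. By Chebyshev's inequality,

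$$\Pr\nolimits_p(\Omega_n^c)\le16\sum_H(Dw_H+D^2w_H^2)\to0 .$$

Let $H^*$ be the smallest dyadic $H\ge h_n$ with $B(H)\le1/(2n)$. On $\Omega_n$ we have $U_n(H^*)\le1/n$, while $B(H)>2/n$ implies $U_n(H)>1/n$. Therefore

$$\hat H\le H^*\quad\text{and}\quad\|T_{\hat H}p\|_{-s,2}^2\le2/n\qquad\text{on }\Omega_n. \tag{9}$$

For Part 1, use (6) with $H=\hat H$. By (8),

$$\sqrt n\,\mathbb E|(\mathbb P_n-\mathbb P)T_{\hat H}f|\le\sum_H(Dw_H)^{1/2}\|f\|_{s,2}\to0 .$$

On $\Omega_n$ the other term is bounded by $\|T_{h_n}f\|_{s,2}\sqrt{2/n}=o(n^{-1/2})$.

For Part 2, $B(H)\le D^2H^{-2(s+t)}$ gives $H^*=O(H_n)$ uniformly. On $\Omega_n$ we have $\|S_{\hat H}(\mathbb P_n-\mathbb P)\|_2\le\|S_{H^*}(\mathbb P_n-\mathbb P)\|_2$, which is $O_{\mathbb P}(r_{n,2})$ by (5). On the same event, (3) and (9) give

$$\|T_{\hat H}p\|_2\le(2/n)^{t/(2(s+t))}D^{s/(s+t)}=O(H_n^{-t})=O(r_{n,2}).$$

For Part 3, on $\Omega_n$ we have

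$$\|\hat p_n\,d\lambda-\mathbb P_n\|_{-u,2}\le\|T_{h_n}(\mathbb P_n-\mathbb P)\|_{-u,2}+h_n^{s-u}\sqrt{2/n}.$$

The first term has second moment at most $n^{-1}\sum_{|k|>h_n}\langle k\rangle^{-2u}=o(1/n)$. So the process (1) differs from the empirical process by $o_{\mathbb P}(1)$ uniformly over $\mathcal F$, and $\mathcal F$ is a Donsker class (Giné [6]). □

With $s=d/2$, the estimator is minimax for every $t$ and retains the uniform limit theorem of [11]. For any $s\in(d/4,d/2]$, its error at a $\mathsf C^\infty$ density is $O_{\mathbb P}(n^{-a})$ for every $a<1/2$.

### 3.2. Arbitrary Estimators

The lower bounds require only the following.

**Condition 1.** *The set $\mathcal O\subseteq\mathcal D^t$ is non-empty and open. For each fixed $p\in\mathcal O$ and each fixed $f\in\mathsf F^s$,*

$$\int f(\tilde p_n-p)\,d\lambda=O_{\mathbb P}(n^{-\gamma})\quad\text{under }\Pr\nolimits_p. \tag{10}$$

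Recall that $\gamma=1/2$ for now. The first result shows that the rates of Section 3.1 are optimal when $s<d/2$. The theorems of this subsection are proved in Section 4.

**Theorem 2.** *Let $s<d/2$ and $q\in\{1,2\}$, and assume Condition 1.*

1. *For every $\varepsilon>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \sup_{p\in\mathcal O}\Pr\nolimits_p(\|\tilde p_n-p\|_q\ge c\,r_{n,q})\ge1-\varepsilon .$$
2. *If $0<r_n'=o(r_{n,q})$, then the set of $p\in\mathcal O$ at which $\|\tilde p_n-p\|_q=O_{\mathbb P}(r'_n)$ is meagre.*

Take $d=1$, $t>1/2$ and $s<1/2$. Then $n^{-t/(2t+1)}=o(r_{n,1})$. So any estimator that attains the minimax rate in total variation at each internal point of the model of [11] fails to be $\sqrt n$-consistent for some $f\in\mathsf F^s$ at some internal point. No change of sieve, cut-off or method avoids this.

For $s>d/4$, Theorem 1 confines the loss to rough densities. Our main theorem says that this is impossible for $s\le d/4$.

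**Theorem 3.** *Let $s\le d/4$ and assume Condition 1. For every $\varepsilon>0$ there is a dense open subset $\mathcal O_\varepsilon$ of $\mathcal O$ such that each $p\in\mathcal O_\varepsilon$ satisfies, for some $c=c(p,\varepsilon)>0$,*

$$\liminf_{n\to\infty}\Pr\nolimits_p(\|\tilde p_n-p\|_q\ge c\,r_{n,q})\ge1-\varepsilon,\qquad q=1,2. \tag{11}$$

*If (10) holds uniformly over $p\in\mathcal O$ and over $f$ in the unit ball of $\mathsf F^s$, with the suprema outside the probability, then one can take $\mathcal O_\varepsilon=\mathcal O$.*

By Proposition 1, the $L^2$-bound is sharp. For $s+t>d/2$ the $L^1$-bound is sharp up to the factor $\sqrt{\log n}$, and we do not determine the exact logarithmic order.

Without uniformity, an exceptional set is unavoidable. Given $p_1\in\mathcal O$ with law $\mathbb P^{(1)}$, replace $\tilde p_n$ by $p_1$ whenever $\|\mathbb P_n-\mathbb P^{(1)}\|_{-d,2}\le n^{-1/4}$, as in Hodges' example. This preserves Condition 1, and the error at $p_1$ vanishes with probability tending to one. Theorem 3 shows that no such device works for all trigonometric polynomials at once.

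**Corollary 1.** *For $s>0$ the following are equivalent.*

(a) *$s>d/4$.*

(b) *Some estimator whose values are probability densities is efficient for every $f\in\mathcal W_2^s$ at every square-integrable density, and has $L^2$-error $O_{\mathbb P}(n^{-a})$ for every $a<1/2$ at every positive $\mathsf C^\infty$ density.*

(c) *Some estimator is $\sqrt n$-consistent for every $f\in\mathsf F^s$ at every positive continuous density, and is $L^1$-consistent at every positive density that is a trigonometric polynomial.*

*Proof.* Clearly (b) implies (c). Suppose (c) holds with $s\le d/4$. Then Condition 1 holds with $d/4$ in place of $s$, with $t=0$ and with $\mathcal O=\mathcal D^0$. Here $r_{n,1}=1$, and $\mathcal O_{1/2}$ contains a trigonometric polynomial. So (11) contradicts consistency, and (c) implies (a).

Assume (a). We may take $s\le d/2$, and by Theorem 1 it only remains to make $\hat p_n$ nonnegative. Let $\Phi_n$ be a product Fejér kernel of so high an order that $\sup_k\langle k\rangle^{-s}|1-F\Phi_n(k)|\le1/n$. The mean of $\mathbb P_n(f-\Phi_n*f)$ is bounded by $\|p\|_2\|f\|_{s,2}/n$, and its variance by $\|p\|_2\|f-\Phi_n*f\|_4^2/n=o(1/n)$. So the density $\Phi_n*\mathbb P_n$ is efficient too.

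Use $\hat p_n$ when it is nonnegative, and $\Phi_n*\mathbb P_n$ otherwise. This estimator is efficient. At a positive $\mathsf C^\infty$ density, the proof of Theorem 1 with $t$ large gives

$$\|\hat p_n-p\|_\infty\le(3\hat H)^{d/2}\|S_{\hat H}(\mathbb P_n-\mathbb P)\|_2+\sum_{|k|>h_n}|Fp(k)|=O_{\mathbb P}(H_n^d/\sqrt n)+o(1)=o_{\mathbb P}(1).$$

There the new estimator equals $\hat p_n$ with probability tending to one. □

The Lipschitz functions lie between $\mathsf F^1$ and $\mathcal W_2^1$. For them, (b) and (c) therefore hold if and only if $d\le3$.

For $s<d/4$ one may instead insist on good behaviour at smooth densities and accept a slower rate in (10). The critical exponent can then be identified.

**Theorem 4.** *Let $0<s<d/4$ and $\gamma^*=2(s+t)/(4t+d)$.*

1. *If $0<\gamma<\gamma^*$, some estimator satisfies (10) for all $f\in\mathcal W_2^s$ and $p\in\mathcal D^t$, and has $L^2$-error $O_{\mathbb P}(n^{-a})$ for every $a<1/2$ at every $\mathsf C^\infty$ density.*
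2. *If $\gamma^*<\gamma\le1/2$ and Condition 1 holds with this $\gamma$, then the conclusions of Theorem 3 hold with the rates (4) for this $\gamma$.*

We do not decide the case $\gamma=\gamma^*$. For Lipschitz functions and continuous densities in dimension $d\ge5$, the critical exponent is $2/d$. Any larger exponent forces inconsistency in total variation at some trigonometric polynomial.

## 4. Proofs for Arbitrary Estimators

In Sections 4.1 and 4.2 the exponent $\gamma\in(0,1/2]$ is arbitrary, and $0<\varepsilon<1$.

### 4.1. Preliminary Results

Call $p_0\in\mathcal O$ *$\varepsilon$-stable* if there are a neighbourhood $\mathcal V\subseteq\mathcal O$ of $p_0$ and a number $M\ge1$ such that

$$\Pr\nolimits_p\Big(\Big|\int f(\tilde p_n-p)\,d\lambda\Big|>Mn^{-\gamma}\Big)\le\varepsilon\quad\text{for all }n\ge M,\ p\in\mathcal V,\ \|f\|_{\mathsf F^s}\le1. \tag{12}$$

If (10) holds uniformly, every point of $\mathcal O$ is $\varepsilon$-stable. In general we use the Banach–Steinhaus argument.

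**Lemma 1.** *Under Condition 1, the $\varepsilon$-stable points form a dense open subset of $\mathcal O$.*

*Proof.* Openness is clear. Let $\mathcal O'\subseteq\mathcal O$ be non-empty and open. For $M\in\mathbb N$, let $A_M$ be the set of $(p,f)\in\mathcal O'\times\mathsf F^s$ for which the probability in (12) is at most $\varepsilon/2$ for all $n\ge M$. By Condition 1, these sets cover $\mathcal O'\times\mathsf F^s$.

If $(p_i,f_i)\to(p,f)$, then $\int f_i(\tilde p_n-p_i)\,d\lambda\to\int f(\tilde p_n-p)\,d\lambda$ for every sample, and the joint densities of the sample converge pointwise. By Fatou's lemma, $A_M$ is relatively closed.

Baire's theorem now gives an $M$, a non-empty open $\mathcal V\subseteq\mathcal O'$, and a closed ball in $\mathsf F^s$ with centre $f_0$ and radius $\rho\in(0,1]$, such that the product of $\mathcal V$ and the ball lies in $A_M$. Writing $f=\rho^{-1}((f_0+\rho f)-f_0)$, we obtain (12) on $\mathcal V$ with $2M/\rho$ in place of $M$. □

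Fix a smooth function $\psi\ne0$ with compact support in $(0,2\pi)^d$, $|\psi|\le1$ and $\int\psi\,d\lambda=0$. Put $\kappa=\int\psi^2d\lambda$. For dyadic $N$, divide $\mathbb T^d$ into $m=N^d$ equal cubes $Q_j$. Let $\psi_j$ be the copy of $\psi$ shrunk to $Q_j$, with unchanged height, so that $\int\psi_j^2d\lambda=\kappa/m$. For $\sigma\in\{-1,1\}^m$ put

$$g_\sigma=\sum_{j=1}^m\sigma_j\psi_j .$$

The derivatives of order $l$ of $g_\sigma$ are bounded by $C_lN^l$. Using (3) for the Sobolev norms, and $\min(1,y)\le y^b$ for $0<b<1$ for the Hölder norm, we find a constant $A\ge1$, independent of $N$ and $\sigma$, with

$$\|g_\sigma\|_{\mathsf F^s}\le AN^s,\qquad\|g_\sigma\|_{(t)}\le AN^t. \tag{13}$$

### 4.2. Random Perturbations

Let $p_0$ be a density with $0<\zeta\le p_0\le Z$, let $0<\delta\le\zeta/2$, and put $p_\sigma=p_0+\delta g_\sigma$. Each $p_\sigma$ is a positive density bounded by $2Z$. Let $\Pi$ be the joint law of a uniformly distributed $\sigma$ and a sample $X=(X_1,\dots,X_n)$ from $p_\sigma$.

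The likelihood factorizes over the cubes. Hence, given $X$, the signs $\sigma_j$ are independent, with means

$$\mu_j=\tanh L_j,\qquad L_j=\sum_{i=1}^nu_j(X_i),\qquad u_j=\operatorname{artanh}(\delta\psi_j/p_0).$$

The posterior mean of $g_\sigma$ is $\bar g=\sum_j\mu_j\psi_j$. We show first that $\tilde p_n-p_0$ has a large inner product with $\bar g$, and then that $\bar g$ is small.

**Lemma 2.** *Let $m\ge256/\varepsilon$ and $\ell=\sqrt\varepsilon\,\kappa\delta/16$. Suppose that*

$$\Pr\nolimits_{p_\sigma}\Big(\Big|\int g_\tau(\tilde p_n-p_\sigma)\,d\lambda\Big|>\ell\Big)\le\varepsilon\quad\text{for all }\sigma,\tau\in\{-1,1\}^m. \tag{14}$$

*Then*

$$\Pi\Big(\int\bar g\,(\tilde p_n-p_0)\,d\lambda\ge\kappa\delta/2\Big)\ge1-8\varepsilon .$$

*Proof.* Define vectors $a,b\in\mathbb R^m$, with Euclidean norms $|a|$ and $|b|$, by

$$a_j=\int\psi_j(\tilde p_n-p_0)\,d\lambda,\qquad b_j=\int\psi_j(\tilde p_n-p_\sigma)\,d\lambda=a_j-\kappa\delta\sigma_j/m .$$

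The vector $a$ depends on $X$ only.

**Step 1:** Take $\tau$ uniform and independent of $(\sigma,X)$. Given $(\sigma,X)$, the sum $\sum_j\tau_jb_j$ has second moment $|b|^2$ and fourth moment at most $3|b|^4$. If $b\neq0$, the Paley–Zygmund inequality shows that its modulus exceeds $|b|/2$ with conditional probability at least $3/16$. So (14) implies

$$\Pi(|b|\ge2\ell)\le16\varepsilon/3\le6\varepsilon .$$

Since $|a-b|=\kappa\delta/\sqrt m\le\ell$, we obtain $\Pi(|a|>3\ell)\le6\varepsilon$.

**Step 2:** Given $X$, the sum $\sum_j(\sigma_j-\mu_j)a_j$ is centred and has variance at most $|a|^2$. By Chebyshev's inequality,

$$\Pi\Big(|a|\le3\ell,\ \Big|\sum_j(\sigma_j-\mu_j)a_j\Big|>\frac{\kappa\delta}4\Big)\le\frac{144\,\ell^2}{\kappa^2\delta^2}\le\varepsilon .$$

**Step 3:** Now take $\tau=\sigma$ in (14). With probability at least $1-\varepsilon$,

$$\sum_j\sigma_ja_j=\kappa\delta+\sum_j\sigma_jb_j\ge\kappa\delta-\ell\ge3\kappa\delta/4 .$$

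Outside the three exceptional events, $\int\bar g(\tilde p_n-p_0)\,d\lambda=\sum_j\mu_ja_j\ge\kappa\delta/2$. □

**Lemma 3.** *Let $n\ge3$ and $v=\delta\sqrt{n/m}$. There is a constant $C=C(\zeta,Z)$ for which the following hold under $\Pi$.*

1. *$\mathbb E\|\bar g\|_2^2\le Cv^2$.*
2. *If $m\le n$, then $\|\bar g\|_\infty\le C(v\sqrt{\log n}+\delta\log n)$ with probability at least $1-2/n$.*
3. *If $m\ge n^{1+\beta}$ with $\beta>0$, and $k\in\mathbb N$, then $\|\bar g\|_\infty\le Ck\delta$ with probability at least $1-(2Z)^kn^{1-\beta(k-1)}$.*

*Proof.* We have $\|\bar g\|_2^2\le m^{-1}\sum_j\mu_j^2$, $\|\bar g\|_\infty\le\max_j|\mu_j|$ and $|\mu_j|\le\min(1,|L_j|)$. So in Parts 1 and 2 we may assume $v\le1$.

The function $u_j$ vanishes off $Q_j$. Since $|\delta\psi_j/p_0|\le1/2$, it satisfies $|u_j|\le2\delta/\zeta$ and $|u_j-\delta\psi_j/p_0|\le\delta^2/\zeta^2$. Because $\psi_j$ has mean zero,

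$$\int\frac{\delta\psi_j}{p_0}\,p_\sigma\,d\lambda=\delta^2\sigma_j\int\frac{\psi_j^2}{p_0}\,d\lambda .$$

It follows that $|\mathbb E(L_j\mid\sigma)|\le Cv^2$ and $\operatorname{Var}(L_j\mid\sigma)\le Cv^2$, which proves Part 1.

By Bernstein's inequality given $\sigma$, we have $|L_j|\le C(v\sqrt{\log n}+\delta\log n)$ outside an event of probability at most $2n^{-2}$. A union bound proves Part 2.

Finally, the probability that some cube contains at least $k$ observations is at most $m(2Zn/m)^k\le(2Z)^kn^{1-\beta(k-1)}$. If no cube does, then $\max_j|L_j|\le2k\delta/\zeta$. □

**Proposition 2.** *Let $p_0$ be $\varepsilon$-stable and $\zeta=\min p_0$. There are $R>0$ and $\theta\in(0,1]$ with the following property. For every $\theta_0\in(0,\theta)$ there is $c>0$ such that, for all large $n$ and all dyadic $N\in[\theta_0H_n,\theta H_n]$, the choice $\delta=RN^sn^{-\gamma}$ gives $\delta\le\zeta/2$, $p_\sigma\in\mathcal O$ for all $\sigma$, and*

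$$\Pi(\|\tilde p_n-p_0\|_q\ge c\,r_{n,q})\ge1-9\varepsilon,\qquad q=1,2. \tag{15}$$

*Proof.* Take $\mathcal V$ and $M$ from (12). Choose $0<\eta\le\zeta/2$ so that $\mathcal V$ contains all $p\in\mathcal D^t$ with $\|p-p_0\|_{(t)}\le\eta$. Put

$$R=\frac{16AM}{\kappa\sqrt\varepsilon},\qquad\theta=\min\big\{1,(\eta/(AR))^{1/(s+t)}\big\}.$$

For $N\le\theta H_n$, both $\delta$ and $\|\delta g_\sigma\|_{(t)}$ are at most $ARN^{s+t}n^{-\gamma}\le\eta$, by (13). Hence $p_\sigma\in\mathcal V$. Moreover $\ell=AN^sMn^{-\gamma}$, so (12) and (13) imply (14).

Since $m\ge\theta_0^dH_n^d\to\infty$, Lemma 2 applies for large $n$. By Hölder's inequality, with probability at least $1-8\varepsilon$,

$$\|\tilde p_n-p_0\|_2\ge\frac{\kappa\delta}{2\|\bar g\|_2},\qquad\|\tilde p_n-p_0\|_1\ge\frac{\kappa\delta}{2\|\bar g\|_\infty}.$$

By Part 1 of Lemma 3 and Markov's inequality, $\|\bar g\|_2\le\delta\sqrt{Cn/(\varepsilon m)}$ with probability at least $1-\varepsilon$. This proves (15) for $q=2$.

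Let $q=1$. If $s+t\ge\gamma d$, then $m\le n$. Part 2 of Lemma 3 gives a lower bound of order $(\sqrt{n\log n/m}+\log n)^{-1}$, which is of order $r_{n,1}$. If $s+t<\gamma d$, then $m\ge n^{1+\beta}$ for some $\beta>0$ and all large $n$. Part 3 with a fixed $k>1+1/\beta$ then gives a positive constant lower bound. In both cases the additional exceptional probability tends to zero. □

It remains to compare the mixtures with $\Pr_{p_0}$. Let

$$\Lambda_{N,\delta}=2^{-m}\sum_\sigma\prod_{i=1}^n\frac{p_\sigma}{p_0}(X_i)$$

be the density, with respect to $\Pr_{p_0}$, of the law of $X$ under $\Pi$. The next bound is the usual second-moment calculation (cf. [9]), carried out for two scales.

**Lemma 4.** *For dyadic $N\le N'$ and $0<\delta,\delta'\le\zeta/2$,*

$$\mathbb E_{p_0}\Lambda_{N,\delta}\Lambda_{N',\delta'}\le\exp\Big(\frac{(n\delta\delta')^2}{2\zeta^2(N')^d}\Big).$$

*Proof.* Mark objects at scale $N'$ by a prime, and let $\sigma,\sigma'$ be independent and uniform. The left side equals

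$$\mathbb E\Big(1+\delta\delta'\sum_j\sigma_j'c_j(\sigma)\Big)^n,\qquad c_j(\sigma)=\int\frac{g_\sigma\psi_j'}{p_0}\,d\lambda .$$

The expression in parentheses is positive, and $|c_j(\sigma)|\le1/(\zeta m')$. Apply $1+x\le e^x$, integrate over $\sigma'$, and use $\cosh x\le e^{x^2/2}$. □

### 4.3. Proofs of Theorems 2–4

Given an $\varepsilon$-stable point $p_0$, let $R$ and $\theta$ be as in Proposition 2, and let $\bar N$ be the largest dyadic number not exceeding $\theta H_n$. It suffices to prove the probability bounds with $10\varepsilon$ in place of $\varepsilon$.

*Proof of Theorem 2.* By Lemma 1 there is an $\varepsilon$-stable $p_0$. Apply Proposition 2 with $N=\bar N$. Then

$$\|p_\sigma-p_0\|_q\le\delta\le RH_n^{-t}=R\,r_{n,2}H_n^{s-d/2}.$$

As $s<d/2$, this is $o(r_{n,q})$ unless $t=0$ and $q=1$. Apart from that case, (15) gives $\Pi(\|\tilde p_n-p_\sigma\|_q\ge c\,r_{n,q}/2)\ge1-9\varepsilon$ for large $n$. For each such $n$, the same bound holds under $\Pr_{p_\sigma}$ for some $\sigma$.

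If $t=0$ and $q=1$, choose $0<t'<d/2-s$ and apply what has just been proved to the non-empty open subset $\mathcal O\cap\mathcal D^{t'}$ of $\mathcal D^{t'}$. The rate $r_{n,1}$ equals $1$ for both $t$ and $t'$. This proves Part 1.

For Part 2, the set in question is contained in the union over $M\in\mathbb N$ of the sets

$$\{p\in\mathcal O:\Pr\nolimits_p(\|\tilde p_n-p\|_q>Mr_n')\le1/2\text{ for all }n\ge M\}.$$

These are relatively closed by Fatou's lemma, as in Lemma 1. They have empty interior, because Part 1 applies to every non-empty open subset of $\mathcal O$. □

*Proof of Theorem 3.* By Lemma 1 and the remark before it, it is enough to prove (11), with $10\varepsilon$, at every $\varepsilon$-stable $p_0$. Put $y=R^4/(2\zeta^2)$ and fix an integer $J\ge6ye^y/\varepsilon^2$. For $0\le i<J$ and large $n$, let

$$N_i=2^{-i}\bar N,\qquad\delta_i=RN_i^s/\sqrt n,\qquad\Lambda=\frac1J\sum_{i=0}^{J-1}\Lambda_{N_i,\delta_i}.$$

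Apply Proposition 2 with $\theta_0=2^{-J}\theta$. This is legitimate because $R$ and $\theta$ do not depend on $\theta_0$. The event $E=\{\|\tilde p_n-p_0\|_q\ge c\,r_{n,q}\}$ depends only on the sample and is the same for all $i$. Averaging (15) over $i$ gives, for large $n$,

$$\mathbb E_{p_0}\Lambda1_E\ge1-9\varepsilon. \tag{16}$$

Since $s\le d/4$, we have for $N_i\le N_j$

$$\frac{(n\delta_i\delta_j)^2}{N_j^d}=R^4\,\frac{N_i^{2s}N_j^{2s}}{N_j^d}\le R^4\Big(\frac{N_i}{N_j}\Big)^{d/2}\le R^42^{-|i-j|/2}.$$

Use Lemma 4, the identity $\mathbb E_{p_0}\Lambda=1$, and the inequality $e^x-1\le xe^y$ for $0\le x\le y$. This gives

$$\mathbb E_{p_0}(\Lambda-1)^2\le\frac{ye^y}{J^2}\sum_{i,j}2^{-|i-j|/2}\le\frac{6ye^y}J\le\varepsilon^2 .$$

Together with (16), we obtain $\Pr_{p_0}(E)\ge1-9\varepsilon-\mathbb E_{p_0}|\Lambda-1|\ge1-10\varepsilon$. □

*Proof of Theorem 4.* For Part 2 one scale suffices. Let $p_0$ be $\varepsilon$-stable, and apply Proposition 2 with $N=\bar N$. Then $\delta\le RH_n^{-t}$, and

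$$n^2\delta^4/N^d=O(n^2H_n^{-4t-d})=O(n^{2-2\gamma/\gamma^*})\to0 .$$

By Lemma 4, $\mathbb E_{p_0}(\Lambda_{N,\delta}-1)^2\to0$. So (15) carries over to $\Pr_{p_0}$ up to a term $o(1)$, and Lemma 1 and the remark before it complete the argument.

For Part 1, choose $u\in(d/4,d/2]$ so close to $d/4$ that $(s+t)/(2(u+t))\ge\gamma$. Let $\hat p_n$ be the estimator (7) with $u$ in place of $s$. Theorem 1 gives the claim about $\mathsf C^\infty$ densities.

Now let $f\in\mathcal W_2^s$ and $p\in\mathcal D^t$, and use (6) with $H=\hat H$. Summing over dyadic $H$ and using $s>0$,

$$\sqrt n\,\mathbb E|(\mathbb P_n-\mathbb P)T_{\hat H}f|\le\|p\|_\infty^{1/2}\|f\|_{s,2}\sum_{H\ge h_n}H^{-s}\to0 .$$

By (3) and (9), on $\Omega_n$ the second term in (6) is bounded by

$$\|f\|_{s,2}\|T_{\hat H}p\|_{-s,2}\le\|f\|_{s,2}\,(2/n)^{\frac{s+t}{2(u+t)}}\,\|p\|_{t,2}^{\frac{u-s}{u+t}}=O(n^{-\gamma}).$$

Since $(\mathbb P_n-\mathbb P)f=O_{\mathbb P}(n^{-1/2})$ and $\gamma<1/2$, (10) follows. □

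## References

[1] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

[2] Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31** 1033–1053.

[3] Cai, T. T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* **13** 1–19.

[4] Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** 1510–1533.

[5] Gach, F. and Pötscher, B. M. (2011). Nonparametric maximum likelihood density estimation and simulation-based minimum distance estimators. *Math. Methods Statist.* **20** 288–326.

[6] Giné, E. (1975). Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. *Ann. Statist.* **3** 1243–1266.

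[7] Giné, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. *Probab. Theory Related Fields* **141** 333–387.

[8] Giné, E. and Nickl, R. (2009). An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. *Probab. Theory Related Fields* **143** 569–596.

[9] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

[10] Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields* **138** 411–449.

[11] Nickl, R. (2009). Uniform central limit theorems for sieved maximum likelihood and trigonometric series estimators on the unit circle. In *High Dimensional Probability V: The Luminy Volume. IMS Collections* **5** 338–356.

[12] Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24** 2477–2498.

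[13] Stankewitz, B. (2020). Smoothed residual stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* **14** 3396–3428.

[14] Tang, R. and Yang, Y. (2023). Minimax nonparametric two-sample test under adversarial losses. In *Proceedings of the 26th International Conference on Artificial Intelligence and Statistics. Proc. Mach. Learn. Res.* **206**.
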